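# A short proof of the replica functional of large-$M$ vectorial spin models at integer replica number

Claude

*Autonomous unpublished manuscript*

## Abstract

**Yoshino's $M$-component spin models with $p$-body interactions and connectivity $\alpha M$ are solved by a replicated free-energy functional which, for $M\to\infty$, takes the same form with and without quenched couplings. We prove this formula for every integer number of replicas, for Ising and continuous spins, and for potentials ranging from linear to hardcore, at zero magnetization or at fixed ferromagnetic bias. The proof applies the central limit theorem to a single interaction. The formula holds on every loop-free lattice at fixed local order parameters. It also holds on average over random regular lattices, for configurations whose spin density is symmetric among the components. For continuous spins a cutoff on the components is removed after $M\to\infty$. We also show that the free-energy of the Ising ferromagnet on a random regular lattice, with every component unmagnetized, tends to that of the random energy model as $M\to\infty$ and then $p\to\infty$. The continuation to zero replicas and the jamming exponents are not treated.**

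## 1 Introduction

Mean-field spinglass models such as the random energy model (REM) [1] reproduce much of the behavior of structural glasses, although the latter contain no quenched disorder. Yoshino [2] proposed a family of vectorial spin models in which this can be understood explicitly. The main result of that work (its sec. 5) is the replicated free-energy functional

$$
s_n[\hat Q,\hat m]=s_{\rm ent}[\hat Q,\hat m]+\frac{\alpha}{p}\ln\left[e^{\frac12\sum_{a,b}Q_{ab}^p\frac{\partial^2}{\partial h_a\partial h_b}}\prod_{a=1}^n e^{-\beta V(\delta-\lambda m_a^p+h_a)}\right]_{h=0}. \tag{1}
$$

At $\hat m=0$ it does not depend on the amount of quenched disorder, so the randomness can be entirely self-generated. The glass phases and the jamming transition of [2] are all computed from it. The logarithm is not printed in [2]. This does not matter there, since only $\partial_n$ at $n=0$ is used, where the bracket equals $1$.

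The derivation in [2] uses a Fourier transform of each Boltzmann factor, saddle points over conjugate fields and a truncated cumulant expansion. A second derivation uses a density functional and its Jacobians. The cumulant method was developed further in [3]. These are formal calculations, and we know of no earlier proof.

Here we replace them by one observation. Permuting the components of a spin, or flipping their signs, does not change its overlap matrix. At fixed overlap every spin therefore carries its own random permutation and random signs. The signs act as quenched couplings, and the permutations produce the power $Q_{ab}^p$. The central limit theorem then gives the weight of one interaction, *whatever the value of one of its spins*. Because of this uniformity, no expansion over the lattice is needed.

Several ingredients are known. Gauge arguments relating diluted ferromagnets to spinglasses appear in [4, 5]. Gaussian replicated fields go back to Gardner [6], and [2] itself notes the resemblance of its REM calculation to the central limit theorem. We average over regular lattices by the method of types, as Mori does [7]. The closest rigorous results are those of Dembo, Montanari and Sen [8] and of Sen [9]. They compare optimization problems on lattices of large connectivity with spinglasses, for a fixed finite spin space. In our problem the spin space grows with the connectivity.

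Sec. 2 defines the model and sec. 3 treats the REM. In sec. 4, which does not use sec. 3, we state Eq. (1) as a theorem and prove it. The precise formulation is ours, and sec. 5 shows by examples why its restrictions are needed.

## 2 Vectorial spin model

### 2.1 Generic model

Each of $N$ sites carries a spin with $M$ components, of one of two kinds:

- **Ising spin:** a point of $\{-1,1\}^M$, with the counting measure.
- **Continuous spin:** a point of the sphere of radius $\sqrt M$, with the surface measure.

There are $N_\blacksquare$ interactions $\blacksquare$, each joining $p\ge2$ sites $1(\blacksquare),\dots,p(\blacksquare)$. The Hamiltonian is

$$
H=\sum_\blacksquare V(\delta-h_\blacksquare),\qquad
h_\blacksquare=\frac1{\sqrt M}\sum_{\mu=1}^M X_\blacksquare^\mu\prod_{l=1}^pS^\mu_{l(\blacksquare)},\qquad
X^\mu_\blacksquare=\frac{\lambda}{\sqrt M}+\sqrt{1-\frac{\lambda^2}{M}}\;\xi^\mu_\blacksquare .
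$$

The $\xi^\mu_\blacksquare$ are independent standard Gaussians and $0\le\lambda\le\sqrt M$. The disorder-free model is $\lambda=\sqrt M$.

We assume that $f=e^{-\beta V}$ is continuous almost everywhere, is positive on a set of positive measure, and satisfies $0\le f(x)\le Ce^{C|x|}$. This covers the linear, quadratic, softcore and hardcore potentials of [2].

### 2.2 Lattices

A lattice is *loop-free* if its factor graph is a forest. In the *random regular lattice* each site has $c$ legs, and the $cN$ legs are matched uniformly at random to the $p$ slots of each of $N_\blacksquare=cN/p$ interactions. We take $p\mid N$ and $c/M\to\alpha>0$. The limit $N\to\infty$ is always taken first, so that this lattice is locally tree-like.

Let $D$ denote relative entropy. We recall the elementary bound on multinomial probabilities [10, Theorem 11.1.4]. If $K\rho$ is integer valued, then $K$ independent samples from a law $r$ on $B$ letters have frequencies $\rho$ with a probability $P$ such that

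$$
(K+1)^{-B}e^{-KD(\rho\|r)}\le P\le e^{-KD(\rho\|r)}. \tag{2}
$$

Color the sites with $B$ colors, with frequencies $\rho$. Each interaction then shows a *pattern* of $p$ colors. We write $\langle\omega\rangle_\rho$ for the mean under $\rho^{\otimes p}$ of a function $\omega$ of the pattern.

**Lemma 1.** *On the random regular lattice the following hold.*

*(i) For $\omega\ge0$ we have $\mathbb E\prod_\blacksquare\omega\le(cN+1)^B\langle\omega\rangle_\rho^{N_\blacksquare}$.*

*(ii) Let $\pi$ be a law on patterns whose $p$ marginals average to $\rho$, with $N_\blacksquare\pi$ integer valued. The patterns have frequencies $\pi$ with probability at least $(N_\blacksquare+1)^{-B^p}e^{-N_\blacksquare D(\pi\|\rho^{\otimes p})}$.*

*Proof.* The colors in the slots are distributed as $cN$ independent samples from $\rho$, conditioned on having frequencies exactly $\rho$. By Eq. (2) this event has probability at least $(cN+1)^{-B}$, which gives (i). It contains the event in (ii), so conditioning can only increase the probability of the latter. Now apply Eq. (2) to the patterns. ∎

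Integrality will cause no trouble. Any $\pi$ can be changed by $O(1/N)$, without enlarging its support, so that $(N/p)\pi$ is integer valued. Then $N_\blacksquare\pi$ and $N\rho$ are integer valued too, where $\rho$ is the average marginal. This rounding is understood whenever we use (ii).

## 3 Self-generated randomness: the random energy model

Consider the disorder-free Ising model with $V(x)=Jx$, $J>0$ and $\delta=0$. Its energy is

$$
H=-\frac J{\sqrt M}\sum_\mu A(S^\mu),\qquad A(\sigma)=\sum_\blacksquare\prod_l\sigma_{l(\blacksquare)},
$$

where $S^\mu\in\{-1,1\}^N$ collects the $\mu$-th components.

Take any lattice whose interactions are distinct $p$-element sets. Draw $S$ uniformly, and obtain $S'$ by flipping each entry independently with probability $(1-q)/2$. The pairs $(A(S^\mu),A(S'^\mu))$ are independent and identically distributed. They have mean $0$, variances $N_\blacksquare$ and covariance $N_\blacksquare q^p$. Bonami's inequality [11, Chapter 9] states that a polynomial $A$ of degree $p$ in uniform signs satisfies $\mathbb EA^4\le9^p(\mathbb EA^2)^2$. So Lyapunov's central limit theorem applies along any sequence of such lattices.

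Thus $(H(S),H(S'))/(J\sqrt{N_\blacksquare})$ tends, as $M\to\infty$, to a pair of standard Gaussians with correlation $q^p$. For $|q|<1$ they become independent as $p\to\infty$. This is the decoupling from which [2] infers the thermodynamics of the REM. That conclusion can itself be proved.

**Proposition.** *On the random regular lattice, let $Z$ be the partition function of this model restricted to $|\sum_iS_i^\mu|\le\sqrt N$ for every $\mu$. Fix $\gamma=\alpha/p$ and let $N\to\infty$, then $M\to\infty$, then $p\to\infty$. Then*

$$
\frac{\ln Z}{NM}\longrightarrow\max_{0\le t\le\sqrt{2\gamma\ln2}}\Big\{\ln2-\frac{t^2}{2\gamma}+\beta Jt\Big\} \tag{3}
$$

*in expectation and in probability. The inner limits may be taken as either upper or lower limits.*

The right side is the free-energy of the REM, which freezes at $k_{\rm B}T_{\rm K}/J=\sqrt{\gamma/(2\ln2)}$. The proof is in appendix A.

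## 4 Replicated system

### 4.1 Order parameters and the free-energy functional

Fix an integer $n\ge1$. From now on $S=(S^{a\mu})$ denotes the $n$ replicas of one spin, and

$$
Q_{ab}(S)=\frac1M\sum_\mu S^{a\mu}S^{b\mu},\qquad m_a(S)=\frac1M\sum_\mu S^{a\mu}.
$$

After averaging over the couplings, a set $\mathcal A$ of configurations contributes

$$
\overline{Z^n}[\mathcal A]=\int_{\mathcal A}\prod_idS_i\prod_\blacksquare w(S_{1(\blacksquare)},\dots,S_{p(\blacksquare)}),\qquad
w=\mathbb E_XF(h),\qquad F(h)=\prod_af(\delta-h^a).
$$

Here $h^a$ is the field $h_\blacksquare$ in replica $a$. The weight $w$ is symmetric in its $p$ arguments.

At fixed $\hat m$, the shift $\lambda m_a^p$ in Eq. (1) can be independent of $M$ in two ways. We treat them together.

- **Zero magnetization.** Here $\lambda\in[0,\sqrt M]$ may depend on $M$ in any way, so the disorder-free model is included. We set $\theta(S)=(\hat Q(S),0)$ and $\lambda_0=0$. The group $\Gamma$ consists of all permutations and sign changes of the $M$ components.
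- **Fixed bias.** Here $\lambda$ is a constant. We set $\theta(S)=(\hat Q(S),\hat m(S))$ and $\lambda_0=\lambda$. The group $\Gamma$ consists of the permutations only.

The group acts on all replicas at once. It preserves both $\theta(S)$ and the measure $dS$.

We call $\theta=(\hat Q,\hat m)$, with $Q_{aa}=1$, *admissible* if it gives the second and first moments of a law

$$
\nu(\sigma)\propto\exp\big(-\tfrac12\sigma\cdot\hat\epsilon\,\sigma-v\cdot\sigma\big)
$$

on $\{-1,1\}^n$ (Ising) or $\mathbb R^n$ (continuous). At zero magnetization we take $v=0$. Admissibility means that the conjugate fields of [2] exist, and it implies that $\hat Q$ is positive definite. The entropy of $\nu$ is the function $s_{\rm ent}[\theta]$ of [2]. For continuous spins it equals $\frac n2\ln(2\pi e)+\frac12\ln\det(\hat Q-\hat m\hat m^T)$.

For $\theta_l=(\hat Q_l,\hat m_l)$ define

$$
W(\theta_1,\dots,\theta_p)=\mathbb EF(z),\qquad z\ \text{Gaussian},\qquad\mathbb Ez^a=\lambda_0\prod_l(m_l)_a,\qquad{\rm Cov}(z^a,z^b)=\prod_l(Q_l)_{ab}.
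$$

The differential operator in Eq. (1) stands for a Gaussian convolution, so Eq. (1) reads

$$
s_n[\theta]=s_{\rm ent}[\theta]+\frac\alpha p\ln W(\theta,\dots,\theta).
$$

To fix the order parameter of a site we use the $\Gamma$-invariant window

$$
T_\theta=\big\{S:\ |\theta(S)-\theta|_\infty\le\eta,\ \ \max_{a,\mu}|S^{a\mu}|\le1/\eta\big\},\qquad0<\eta<1,
$$

and we write $|T_\theta|$ for its measure. The second condition is void for Ising spins.

Finally we must exclude crystals. Divide $T_\theta$ into finitely many *bins* by rounding all entries toward zero to multiples of $1/M$. For Ising spins the bins are single points. The group $\Gamma$ permutes the bins. A configuration in $T_\theta^N$ is *symmetric* if the numbers $N_k$ of sites in the bins $k$ satisfy

$$
N_{gk}\le(1+\eta)N_k\qquad\text{for all bins }k\text{ and all }g\in\Gamma. \tag{4}
$$

This is a weak form of the assumption in appendix A of [2] that the spin density depends on $S$ only through the order parameter.

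In this section $o(1)$ denotes a quantity that vanishes when $N\to\infty$ (where relevant), then $M\to\infty$, then $\eta\to0$, in the sense of upper limits of its modulus.

**Theorem.** *For either kind of spin, at zero magnetization or at fixed bias, the following hold.*

*(a) For admissible $\theta$ we have $\frac1M\ln|T_\theta|=s_{\rm ent}[\theta]+o(1)$.*

*(b) Uniformly over all loop-free lattices, and over all local order parameters $\theta_i$ in a compact set of admissible values,*

$$
\overline{Z^n}\Big[\prod_iT_{\theta_i}\Big]=e^{o(1)N_\blacksquare}\prod_i|T_{\theta_i}|\prod_\blacksquare W(\theta_{1(\blacksquare)},\dots,\theta_{p(\blacksquare)}).
$$

*(c) For admissible $\theta$, let $\mathcal A_\theta$ be the set of symmetric configurations in $T_\theta^N$. On the random regular lattice,*

$$
\frac1{NM}\ln\mathbb E\,\overline{Z^n}[\mathcal A_\theta]=s_n[\theta]+o(1).
$$

Parts (a) and (b) give the site-dependent functional of [2], and part (c) is Eq. (1).

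### 4.2 Spin trace

We prove (a). Draw the $M$ columns $(S^{a\mu})_a$ independently from $\nu$. The logarithm of their joint density is $M$ times an affine function of their empirical moments. Hence the density equals $e^{-M(s_{\rm ent}+O(\eta))}$ wherever these moments are within $O(\eta)$ of $\theta$. When $v=0$ only the second moments enter. Any set of such points with probability $e^{-o(1)M}$ therefore has measure $e^{M(s_{\rm ent}+o(1))}$.

- **Ising spin.** By the law of large numbers, $T_\theta$ is such a set.
- **Continuous spin.** Thicken $T_\theta$ by multiplying each replica by a factor in $[1-\eta,1+\eta]$. In polar coordinates the thickened set has volume $|T_\theta|e^{o(1)M}$. With probability $e^{-o(1)M}$ all entries of the sample are at most $1/(2\eta)$ in modulus. Given this event, the columns are still independent, and their moments differ from $\theta$ by $o(\eta)$ because $\nu$ has Gaussian tails. For small $\eta$, the law of large numbers then puts the sample in the thickened set with conditional probability tending to $1$. ∎

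### 4.3 A single interaction

We will use the following standard fact.

$(\ast)$ *If random vectors $h$ converge in law to a Gaussian vector $z$ with unit variances, and each exponential moment of $h$ stays bounded, then $\mathbb EF(h)\to\mathbb EF(z)$.*

Indeed, $F$ is almost surely continuous at $z$, and $\mathbb EF(h)^2$ stays bounded. In particular $W$ is continuous. It is positive at admissible arguments, because an entrywise product of positive definite matrices is positive definite.

**Lemma 2.** *Fix $L$, and let $S_1,\dots,S_p$ have entries bounded by $L$. Let $g_1$ be the identity, and let $g_2,\dots,g_p$ be independent and uniform in $\Gamma$. Then, as $M\to\infty$ and uniformly in the spins,*

$$
\mathbb E_g\,w(g_1S_1,\dots,g_pS_p)-W(\theta(S_1),\dots,\theta(S_p))\to0 .
$$

*The same holds if the entries of the $g_lS_l$ are moved within $[-L,L]$ by at most $2/M$, in a way that may depend on $g_2,\dots,g_p$.*

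*Proof.* By compactness it suffices to treat a sequence along which $\theta(S_l)\to\theta_l$. Let $y^{a\mu}$ be the product over $l$ of the $(a,\mu)$ entries of the permuted spins, before any signs are applied. Let $\varepsilon^\mu$ be the product of the signs, so that $\varepsilon^\mu=1$ at fixed bias. Then

$$
h^a=\frac{\lambda_0}M\sum_\mu y^{a\mu}+\frac1{\sqrt M}\sum_\mu\zeta^\mu y^{a\mu},\qquad\zeta^\mu=\varepsilon^\mu X^\mu-\frac{\lambda_0}{\sqrt M}. \tag{5}
$$

In both cases the $\zeta^\mu$ are independent of each other and of $y$. They are symmetric, have variance $1-\lambda_0^2/M$, and satisfy $\mathbb Ee^{t\zeta}\le e^{t^2/2}$.

The averages $\frac1M\sum_\mu y^{a\mu}$ and $\frac1M\sum_\mu y^{a\mu}y^{b\mu}$ have means $\prod_lm_a(S_l)$ and $\prod_lQ_{ab}(S_l)$. Their variances are $O(1/M)$, since the images of two distinct indices under a uniform permutation are within total variation distance $1/M$ of an independent uniform pair.

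Now condition on $y$, whose entries are bounded by $L^p$. Lyapunov's central limit theorem applied to Eq. (5) shows that $h$ converges in law to the Gaussian vector defining $W(\theta_1,\dots,\theta_p)$. Moreover $\mathbb Ee^{th^a}\le\exp(|t|\lambda_0L^p+t^2L^{2p}/2)$, so $(\ast)$ applies.

Moving the entries changes $h^a$ by at most $2pL^{p-1}M^{-3/2}\sum_\mu|X^\mu|$. This tends to $0$ in probability and has bounded exponential moments, so $(\ast)$ still applies. ∎

At zero magnetization the couplings enter only through

$$
\mathbb E\zeta^2=\frac{\lambda^2}M+\Big(1-\frac{\lambda^2}M\Big)=1 .
$$

The first term comes from the signs carried by the spins and the second from the quenched couplings. This is the additivity of self-generated and quenched disorder found in [2].

### 4.4 Evaluation of the free-energy

#### 4.4.1 Loop-free lattices

We prove (b). Root each tree at a site and take an interaction farthest from its root. Then $p-1$ of its sites belong to no other interaction. Integrate their spins over their windows.

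Since the windows are $\Gamma$-invariant, we may first apply independent uniform elements of $\Gamma$ to these spins. By Lemma 2 with $L=1/\eta$, and by the continuity and positivity of $W$, the integral is the product of the $p-1$ volumes times $W(\theta_{1(\blacksquare)},\dots,\theta_{p(\blacksquare)})e^{o(1)}$. The error is uniform in the remaining spin. Delete the interaction and these $p-1$ sites, and repeat. ∎

#### 4.4.2 Random regular lattices

We prove (c). Write $T=T_\theta$ and $W=W(\theta,\dots,\theta)$, and color each site by its bin. Let $w^+$ and $w^-$ be the supremum and the infimum of $w$ on a product of bins. For any points $S_l$ in bins $k_l$, Lemma 2 gives

$$
\mathbb E_g\,w^\pm(k_1,g_2k_2,\dots,g_pk_p)-W(\theta(S_1),\dots,\theta(S_p))\to0, \tag{6}
$$

uniformly as $M\to\infty$ at fixed $\eta$. Hence $\langle w^\pm\rangle_r=W+o(1)$, uniformly over all $\Gamma$-invariant laws $r$ on the bins.

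*Upper bound.* By Eq. (4), the frequencies $\rho$ of a symmetric configuration are at most $1+\eta$ times their average over $\Gamma$. So $\langle w^+\rangle_\rho\le(1+\eta)^p(W+o(1))$. Since $\mathcal A_\theta$ has measure at most $|T|^N$, Lemma 1(i) gives

$$
\limsup_{N\to\infty}\frac1N\ln\mathbb E\,\overline{Z^n}[\mathcal A_\theta]\le\ln|T|+\frac cp\big(\ln W+o(1)\big).
$$

*Lower bound.* Put $r_k=|k|/|T|$ and discard the bins of measure zero. Consider the law on patterns

$$
\pi=\frac{w^-\,r^{\otimes p}}{\langle w^-\rangle_r}.
$$

Each of its marginals equals $\rho_k=r_ku_k/\langle w^-\rangle_r$, where $u_k$ is the mean of $w^-(k,\cdot)$ under $r^{\otimes(p-1)}$.

Fix a small $\eta$. By Eq. (6) and the invariance of $r$ and $\theta(S)$, the $u_k$ are bounded away from zero and $u_{gk}-u_k\to0$ uniformly as $M\to\infty$. So for large $M$ the frequencies $\rho$ satisfy Eq. (4) strictly, and for large $N$ they still do after rounding.

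We keep only the configurations with frequencies $\rho$. By Eq. (2) their measure is $|T|^Ne^{-ND(\rho\|r)+o(N)}$. For each of them we keep only the lattices with pattern frequencies $\pi$. Lemma 1(ii) gives

$$
\begin{aligned}
\liminf_{N\to\infty}\frac1N\ln\mathbb E\,\overline{Z^n}[\mathcal A_\theta]
&\ge\ln|T|-D(\rho\|r)+\frac cp\sum\pi\ln\frac{w^-\rho^{\otimes p}}{\pi}\\
&=\ln|T|+\frac cp\ln\langle w^-\rangle_r+(c-1)D(\rho\|r).
\end{aligned}
$$

The last term is non-negative. Dividing both bounds by $M$ and using (a) proves (c). ∎

## 5 Linear potential: the $p$-spin models and the role of the restrictions

For $V(x)=Jx$ the Gaussian average is explicit:

$$
s_n=s_{\rm ent}+\frac\alpha p\Big[\beta J\sum_a(\lambda m_a^p-\delta)+\frac{(\beta J)^2}2\sum_{a,b}Q_{ab}^p\Big].
$$

At $\hat m=0$, $\delta=0$ and $\alpha/p=1/2$ this is the replica functional of the Ising or spherical $p$-spin spinglass [12, 13]. By the Theorem it also holds in the disorder-free model.

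The same potential shows that our restrictions cannot simply be omitted. Take $n=1$, $\delta=0$ and $X=1$.

- **Symmetry in (c).** Let $p$ and $M$ be even, and put on every site the same Ising spin with $M/2$ positive components. All local magnetizations vanish, yet the weight is $e^{\beta J\sqrt MN_\blacksquare}$. So on a regular lattice the local order parameters alone do not exclude crystals.
- **The lattice average in (c).** On a fixed lattice, any fixed set of Ising configurations satisfies $Z(2\beta)\le Z(\beta)^2$. The value $s_1=\ln2+\gamma(\beta J)^2/2$, with $\gamma=\alpha/p$, violates this once $\gamma(\beta J)^2>\ln2$.
- **The cutoff for continuous spins.** On a single interaction, all $p$ spins have first component above $0.9\sqrt M$ with probability $e^{-O(M)}$. Then $h$ is positive and of order $M^{(p-1)/2}$. For $p\ge4$ the mean weight without a cutoff therefore diverges with $M$.

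## 6 Conclusions

The functional of [2] follows from the central limit theorem for one interaction, with the randomness supplied by the symmetry of the spins at fixed order parameter. The passage to the whole lattice needs only the removal of leaves or a multinomial bound.

The Theorem concerns integer $n$ and a prescribed order parameter. The continuation $n\to0$, the Parisi ansatz and the scaling ansatz at jamming are further assumptions in [2], and we have not proved them. Our only statement about the quenched free-energy is the Proposition of sec. 3.

## Appendix A: Proof of the Proposition

We use the second moment method at a fixed energy, as is done for the Gaussian $p$-spin model in [14, 15]. We combine it with concentration, following Frieze [16]. Here $o(1)$ refers to $N\to\infty$ and then $M\to\infty$, at fixed $p$.

Let $\mathcal S=\{\sigma\in\{-1,1\}^N:|\sum_i\sigma_i|\le\sqrt N\}$ and $U=A/\sqrt M$. The components decouple, so

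$$
Z=z(\beta J)^M,\qquad z(x)=\sum_{\sigma\in\mathcal S}e^{xU(\sigma)}.
$$

For $\sigma,\sigma'\in\mathcal S$ with overlap $q$, color site $i$ by $(\sigma_i,\sigma_i')$. With $y=x/\sqrt M$, Lemma 1(i) gives

$$
\mathbb Ee^{x(U(\sigma)+U(\sigma'))}\le e^{o(N)}\big(\cosh^2y+q^p\sinh^2y\big)^{N_\blacksquare}\le e^{N[\gamma(1+|q|^p)x^2+o(1)]}, \tag{7}
$$

uniformly in the pair and in bounded $x$.

**Concentration.** Exchanging two legs changes $\ln z(\beta J)$ by at most $4\beta J/\sqrt M$. Revealing the matching one slot at a time, Azuma's inequality gives

$$
\mathbb P\big(|\ln z(\beta J)-\mathbb E\ln z(\beta J)|\ge N\varepsilon\big)\le2\exp\Big(-\frac{N\varepsilon^2M}{32c(\beta J)^2}\Big). \tag{8}
$$

The rate stays positive as $M\to\infty$. It remains to compute the mean.

**Upper bound.** Taking $\sigma'=\sigma$ in Eq. (7) gives $\mathbb Ez(x)\le e^{N[\ln2+\gamma x^2/2+o(1)]}$. For $0<x\le\beta J$ we have $z(\beta J)\le z(x)^{\beta J/x}$. By Jensen's inequality,

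$$
\frac1N\mathbb E\ln z(\beta J)\le\frac{\beta J}x\Big(\ln2+\frac{\gamma x^2}2\Big)+o(1).
$$

The choice $x=\min\big(\beta J,\sqrt{2\ln2/\gamma}\big)$ gives the right side of Eq. (3).

**Lower bound.** Fix $0<t<\sqrt{2\gamma\ln2}$, and let $\mathcal N$ count the $\sigma\in\mathcal S$ with $U(\sigma)\ge Nt$. Put

$$
I(q)=\tfrac{1+q}2\ln(1+q)+\tfrac{1-q}2\ln(1-q)\ge\tfrac12q^2 .
$$

Apply Lemma 1(ii) to $\pi(\tau)=2^{-p}(1+\kappa\tau_1\cdots\tau_p)$, with $\kappa=(t+M^{-1})p\sqrt M/c$. Its marginals are uniform, and its relative entropy is $I(\kappa)=\kappa^2/2+O(\kappa^4)$. After rounding, its average marginal is the frequency vector of $2^{N-o(N)}$ configurations. For large $N$ they all lie in $\mathcal S$, and pattern frequencies $\pi$ imply $U\ge Nt$. Therefore

$$
\mathbb E\mathcal N\ge e^{N[\ln2-t^2/(2\gamma)-o(1)]}.
$$

By Eq. (2), at most $4^Ne^{-NI(q)}$ pairs have overlap $q$. Markov's inequality and Eq. (7), with $x=t/(\gamma(1+|q|^p))$, then give

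$$
\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le\exp N\Big[\max_{|q|\le1}\Big(\frac{t^2}\gamma\frac{|q|^p}{1+|q|^p}-I(q)\Big)+o(1)\Big].
$$

The maximum is $0$ for large $p$. To see this, choose $q_0<1$ with $I(q_0)\ge t^2/(2\gamma)$, which settles $|q|\ge q_0$. For $|q|\le q_0$ it suffices that $q_0^{p-2}\le\gamma/(2t^2)$.

The Paley–Zygmund inequality now gives $\mathcal N\ge\frac12\mathbb E\mathcal N$ with probability at least $e^{-o(1)N}$. Since $z(\beta J)\ge\mathcal Ne^{N\beta Jt}$, this is compatible with Eq. (8) only if

$$
\frac1N\mathbb E\ln z(\beta J)\ge\ln2-\frac{t^2}{2\gamma}+\beta Jt-o(1).
$$

Let $p\to\infty$ and take the supremum over $t$. ∎
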